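# A SHORT EXISTENCE PROOF FOR TIME-DEPENDENT OPTIMAL HARVESTING WITH MEASURE-VALUED CONTROLS OF BOUNDED MASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Coclite and Garavello on the existence of an optimal measure-valued harvesting strategy for a parabolic population model. It rests on one fact: a state lies below its backward heat averages, and these averages turn weak convergence into uniform convergence. Like the original proof, ours needs a maximizing sequence whose masses are bounded uniformly in time. This is automatic when the weight in the effort constraint has a positive lower bound. The original statement asks only for a nonnegative weight, and a planar example shows that this is not enough. All its other hypotheses are kept or weakened.

**Key words.** optimal harvesting, measure-valued controls, heat semigroup, upper semicontinuity

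**AMS subject classifications.** 49J20, 49J45, 35K57, 35R06

## 1. Introduction.

Let $\varphi(t,x)\ge0$ be the density of a fish population in a bounded region $\Omega\subset\mathbb R^N$, and put $Q=(0,T)\times\Omega$. The population diffuses, reproduces at a rate $g$, and is harvested with an effort described at time $t$ by a nonnegative measure $\mu_t$ on $\overline\Omega$:

$$
\partial_t\varphi=\Delta\varphi+g(t,x,\varphi)-\varphi\mu_t,\qquad \partial_{\mathbf n}\varphi|_{\partial\Omega}=0,\qquad \varphi(0)=\varphi_0. \tag{1.1}
$$

Writing $d\mu=d\mu_t\,dt$, one wants to maximize the catch minus the cost,

$$
J(\mu,\varphi)=\int_{\overline Q}\varphi\,d\mu-\Psi\Big(\int_{\overline Q}c\,d\mu\Big), \tag{1.2}
$$

subject to the effort constraint

$$
\int_{\overline\Omega}b(t,x)\,d\mu_t(x)\le1\qquad\text{for a.e. }t\in(0,T). \tag{1.3}
$$

The theorem of Coclite and Garavello [7, Theorem 4.1] provides a measure-valued strategy that does at least as well as every admissible integrable one. The difficulty lies in the product $\varphi\mu$. Along a maximizing sequence, $\mu_n$, $\varphi_n$, and $\varphi_n\mu_n$ have weak limits $\mu$, $\varphi$, and $\nu$, but $\nu$ need not equal $\varphi\mu$. Following [1, 7], one takes $\mu^*=\nu/\varphi$ as the candidate. Everything then depends on the inequality

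$$
\nu\le\varphi\mu. \tag{1.4}
$$

To reach it, the authors of [7] smooth the controls and switch them off where the population is small. They bound the new states from below by comparison on a noncylindrical set and apply Simon's compactness theorem [11]. Finally, they compare the equations for $\log\varphi_n$ and $\log\varphi$.

None of these steps is used here. Since $\partial_t\varphi_n-\Delta\varphi_n$ is bounded above, $\varphi_n$ lies below a heat average $A_s\varphi_n$ of its past values. For fixed $s$ these averages are continuous and converge uniformly. Hence $\nu\le(A_s\varphi)\mu$, and letting $s\to0$ gives (1.4). The same comparison yields the strong convergence of the states. No result of [7] enters the proof.

One point in the statement of [7] must be corrected. Its proof infers from (1.3) that the masses $\mu_{n,t}(\overline\Omega)$ are uniformly bounded. This is valid when $b\ge b_*>0$, but the printed hypothesis is only $b\ge0$. We make the mass bound an explicit assumption, and it is our only addition. Some such assumption is necessary. We give an example with $N=2$ and $b=0$, satisfying all the printed hypotheses, in which the conclusion fails for every nonnegative state whose pointwise values are defined by local averaging.

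Measure-valued harvesting goes back to Bressan and Shen [3]. The stationary problem in several dimensions is studied in [1, 6], and the evolution problem on an interval in [8]. In the stationary setting, subharmonicity is used to assign pointwise values to the state in [1, 2, 4], and Bressan and Sun [4] prove upper semicontinuity of the harvest. These works are the closest in spirit to our argument. Its mechanism is that of Hartogs' lemma and of the $L^1$ compactness of subharmonic functions [10, section 4.1], applied to the Neumann heat equation.

Section 2 collects the properties of the heat equation with a nonnegative sink. Section 3 proves (1.4), and section 4 deduces the existence theorem. Section 5 contains the example and is not needed for the existence proof.

## 2. A parabolic problem with a nonnegative sink.

We work under the following hypotheses.

**(A.1)** $\Omega\subset\mathbb R^N$ is a bounded connected open set with smooth boundary.

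**(A.2)** $g:\overline Q\times[0,\infty)\to\mathbb R$ is continuous, and locally Lipschitz in its last variable uniformly on $\overline Q$. Moreover, $g(t,x,0)=0$ and $g\le L$ for some constant $L\ge0$.

**(A.3)** $\varphi_0\in L^\infty(\Omega)$ and $\varphi_0\ge0$.

They follow from (H.1)–(H.3) of [7], where $g=\varphi f$ with $f$ smooth and nonpositive for large $\varphi$. We abbreviate $g(t,x,\varphi)$ to $g(\varphi)$.

Let $\mathcal X=L^\infty_w(0,T;\mathcal M_+(\overline\Omega))$, with $\|\mu\|=\operatorname{ess\,sup}_t\mu_t(\overline\Omega)$. This is the positive cone in the dual of the separable space $L^1(0,T;C(\overline\Omega))$, so bounded sequences in $\mathcal X$ have weakly-$*$ convergent subsequences. We regard its elements as measures on $\overline Q$, and integrals against them are taken over $\overline Q$.

Let $P_r$ be the Neumann heat semigroup. It is a strongly continuous contraction semigroup on $L^2(\Omega)$ and on $H^1(\Omega)$. Its kernel $p_r(x,y)$ is nonnegative, symmetric, smooth on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and has integral one in $y$.

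**Definition 2.1.** *Let $\nu\in\mathcal X$. A* solution with sink $\nu$ *is a nonnegative function $\varphi\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$ such that*

$$
\int v\,d\nu=\int_Q\big(\varphi\,\partial_tv-\nabla\varphi\cdot\nabla v+g(\varphi)v\big)\,dx\,dt+\int_\Omega\varphi_0\,v(0)\,dx \tag{2.1}
$$

*for all $v\in C^\infty(\overline Q)$ with $v(T)=0$.*

Testing with products of a function of time and a Neumann eigenfunction gives Duhamel's formula in the usual way. That is, after a change on a null set of times, $\varphi:[0,T]\to L^2(\Omega)$ is weakly continuous, $\varphi(0)=\varphi_0$, and

$$
\varphi(t)=P_r\varphi(t-r)+\int_{t-r}^tP_{t-\tau}\sigma_\tau\,d\tau,\qquad \sigma:=g(\varphi)-\nu, \tag{2.2}
$$

in $L^1(\Omega)$ for $0<r\le t\le T$. *We always extend solutions to $t<0$ by the constant $\|\varphi_0\|_\infty$.* Since $\sigma\le L$, we obtain

$$
\varphi(t)\le P_r\varphi(t-r)+Lr\qquad\text{for all }t\le T,\ r>0. \tag{2.3}
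$$

When $t-r<0\le t$, this follows from $\varphi(t)\le P_t\varphi_0+Lt$.

**Lemma 2.2.** *Assume* (A.1)–(A.3). *Every solution, whatever its sink, satisfies*

$$
0\le\varphi\le M:=\|\varphi_0\|_\infty+LT,\qquad \|\nabla\varphi\|_{L^2(Q)}^2\le2M^2|\Omega|.
$$

*Proof.* The first bound is (2.3) with $r=t$. Together with (2.3), it gives $\varphi(t+r)^2\le(P_r\varphi(t))^2+2MLr$. By the spectral theorem, $\|P_r\psi\|_2^2+2r\|\nabla P_r\psi\|_2^2\le\|\psi\|_2^2$. Therefore

$$
2r\|\nabla P_r\varphi(t)\|_2^2\le\|\varphi(t)\|_2^2-\|\varphi(t+r)\|_2^2+2MLr|\Omega|.
$$

The integral of the right side over $(0,T-r)$ is at most $r(M^2+2MLT)|\Omega|$. Divide by $2r$ and apply Fatou's lemma as $r\to0$. □

For $\psi\in L^\infty((-2,T)\times\Omega)$ and $0<s<1$, define the *backward average*

$$
A_s\psi(t,x)=\frac1s\int_s^{2s}\Big(\big[P_r\psi(t-r)\big](x)+Lr\Big)\,dr,\qquad(t,x)\in\overline Q. \tag{2.4}
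$$

**Lemma 2.3.** *Assume* (A.1)–(A.3).

(a) *$A_s\psi$ is continuous on $\overline Q$. If $\psi_n\overset{*}{\rightharpoonup}\psi$ in $L^\infty$, then $A_s\psi_n\to A_s\psi$ uniformly for each $s$.*

(b) *As $s\to0$, $A_s\psi\to\psi$ in $L^2(Q)$. If $\psi\in L^2(-2,T;H^1(\Omega))$, the convergence holds in $L^2(0,T;H^1(\Omega))$.*

(c) *If $\varphi$ is a solution with some sink, then $A_s\varphi(t,x)$ is nondecreasing in $s$ at every point of $\overline Q$.*

*Proof.* Up to the constant $3Ls/2$, the value $A_s\psi(t,x)$ is the integral of $\psi$ against

$$
k_{t,x}(\tau,y)=s^{-1}\mathbf 1_{(s,2s)}(t-\tau)\,p_{t-\tau}(x,y).
$$

The map $(t,x)\mapsto k_{t,x}$ is continuous from $\overline Q$ into $L^1$, so its range is compact. A weakly-$*$ convergent sequence in $L^\infty$ converges uniformly on compact subsets of $L^1$. This proves (a).

Part (b) follows from the strong continuity of $P_r$ and of translations in time.

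For (c), let $r<r'$. By (2.3),

$$
\varphi(t-r)\le P_{r'-r}\varphi(t-r')+L(r'-r).
$$

Applying $P_r$ shows that the integrand in (2.4) is nondecreasing in $r$. Its mean over $(s,2s)$ is then nondecreasing in $s$. □

By (b) and (c), every solution has a Borel version with values in $[0,M]$ such that

$$
A_s\varphi\downarrow\varphi\quad\text{as }s\downarrow0,\quad\text{at every point of }(0,T]\times\overline\Omega. \tag{2.5}
$$

We call it the *precise representative*. The slice $t=0$ is null for every measure in $\mathcal X$ and will be ignored in integrals.

The test functions of [7, Definition 3.3] are the bounded $v\in H^1(0,T;H^1(\Omega))$ with $v(T)=0$. The next lemma covers them.

**Lemma 2.4.** *Assume* (A.1)–(A.3), *let $\varphi$ be a solution with sink $\nu$, and let $V=\{v\in H^1(Q):v(T)=0\}$. The identity map on the smooth elements of $V$ extends uniquely to a bounded trace map $V\to L^1(\nu)$. With this trace,* (2.1) *holds for all $v\in V$.*

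*Proof.* The right side of (2.1) is bounded by $C\|v\|_{H^1(Q)}$. For smooth $v\in V$, test with $\sqrt{v^2+\delta^2}-\delta$ and let $\delta\to0$. This gives $\int|v|\,d\nu\le C\|v\|_{H^1(Q)}$. Both claims follow, since smooth functions are dense in $V$. □

## 3. A closure theorem for measure-valued coefficients.

**Definition 3.1.** *A* harvesting pair $(\mu,\varphi)$ *consists of $\mu\in\mathcal X$ and a bounded Borel function $\varphi\ge0$ that satisfies* (2.5) *and is a solution with sink $\varphi\mu$.*

*Remark 3.2.* A representative has to be fixed when $\mu$ is singular. Otherwise one could multiply $\varphi$ by a large constant on a null set carrying $\mu$, divide $\mu$ by that constant, and obtain the same catch with arbitrarily small effort.

Our choice agrees with the pairing used in [7]. There, for controls of the form $\mu=\Phi_0-\operatorname{div}\Phi$ with $\Phi_0\in L^1$ and $\Phi\in L^2$ vanishing near $\partial\Omega$, the integral of $z$ against $\mu$ means $\int_Q(\Phi_0z+\Phi\cdot\nabla z)$. For $z=vA_s\varphi$ with $v$ smooth, this is the ordinary integral. By (2.5) and Lemma 2.3(b), the same is true for $z=v\varphi$.

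*Remark 3.3.* For $0\le\mu\in L^\infty(0,T;L^1(\Omega))$ the representative is immaterial, so every nonnegative weak solution of (1.1) gives a harvesting pair. Such a solution always exists. For bounded controls, existence, uniqueness, and comparison are standard. In general, the states of the controls $\min\{\mu,k\}$ decrease with $k$ and obey Lemma 2.2, and their limit satisfies (2.1) by dominated convergence.

We can now prove (1.4).

**Theorem 3.4.** *Assume* (A.1)–(A.3), *and let $(\mu_n,\varphi_n)$ be harvesting pairs with $\sup_n\|\mu_n\|<\infty$. There are $\mu\in\mathcal X$ and a harvesting pair $(\mu^*,\varphi)$ such that, along a subsequence,*

$$
\mu_n\overset{*}{\rightharpoonup}\mu,\qquad \varphi_n\mu_n\overset{*}{\rightharpoonup}\varphi\mu^*,\qquad \mu^*\le\mu. \tag{3.1}
$$

*Proof.* By Lemma 2.2 we may assume that $\mu_n\overset{*}{\rightharpoonup}\mu$ and $\varphi_n\mu_n\overset{*}{\rightharpoonup}\nu$ in $\mathcal X$, and that $\varphi_n$ converges to some $\varphi\ge0$ weakly-$*$ in $L^\infty$ and weakly in $L^2(0,T;H^1(\Omega))$. By (2.5) and Lemma 2.3(a), for each $s$,

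$$
\varphi_n\le A_s\varphi_n,\qquad A_s\varphi_n\to A_s\varphi\quad\text{uniformly on }\overline Q. \tag{3.2}
$$

In particular, $A_s\varphi$ is nondecreasing in $s$. By Lemma 2.3(b), we can choose the version of $\varphi$ that satisfies (2.5).

*The states converge strongly.* We have $\int_Q(\varphi_n-\varphi)\to0$. Since $|a|=2a^+-a$, (3.2) gives

$$
\limsup_n\int_Q|\varphi_n-\varphi|=2\limsup_n\int_Q(\varphi_n-\varphi)^+\le2\int_Q(A_s\varphi-\varphi).
$$

The right side tends to zero with $s$. Thus $\varphi_n\to\varphi$ and $g(\varphi_n)\to g(\varphi)$ in $L^1(Q)$. Passing to the limit in (2.1), we find that $\varphi$ is a solution with sink $\nu$.

*The sink is at most $\varphi\mu$.* For $0\le v\in C(\overline Q)$, (3.2) gives

$$
\int v\,d\nu=\lim_n\int v\,\varphi_n\,d\mu_n\le\lim_n\int v\,A_s\varphi_n\,d\mu_n=\int v\,A_s\varphi\,d\mu.
$$

Letting $s\to0$, we obtain $\nu\le\varphi\mu$ by dominated convergence. By the Radon–Nikodym theorem, $\nu=\theta\varphi\mu$ for a Borel function $0\le\theta\le1$. Take $\mu^*=\theta\mu$. □

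## 4. Existence of an optimal strategy.

On the data in (1.2) and (1.3) we impose the following hypothesis, which is weaker than (H.5)–(H.6) of [7].

**(A.4)** $b,c\in L^1(0,T;C(\overline\Omega))$ are nonnegative, and $\Psi:[0,\infty)\to\mathbb R$ is continuous and nondecreasing.

Let $\mathcal A$ be the set of harvesting pairs satisfying (1.3), and put

$$
\begin{aligned}
\mathcal A_R&=\{(\mu,\varphi)\in\mathcal A:\ \|\mu\|\le R\},\\
\mathcal N&=\{(\mu,\varphi)\in\mathcal A:\ \mu\in L^\infty(0,T;L^1(\Omega)),\ \mu=0\text{ near }[0,T]\times\partial\Omega\}.
\end{aligned}
$$

These sets contain the pair with zero control. The controls in $\mathcal N$ are those over which the supremum is taken in [7]. We admit all their nonnegative weak solutions, so it does not matter how [7] selects one.

**Theorem 4.1.** *Assume* (A.1)–(A.4). *Then $J$ attains its maximum on $\mathcal A_R$ for every $R>0$. Suppose also that*

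**(B)** *some maximizing sequence for $J$ in $\mathcal N$ satisfies $\sup_n\|\mu_n\|<\infty$,*

*as is the case whenever $b\ge b_*$ for a constant $b_*>0$. Then there are*

$$
\mu^*\in L^\infty_w(0,T;\mathcal M_+(\overline\Omega)),\qquad\varphi\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))
$$

*with the following properties:*

1. *$\mu^*$ obeys the constraint* (1.3);
2. *$(\mu^*,\varphi)$ is a harvesting pair, and* (2.1) *holds with $\nu=\varphi\mu^*$ for all $v\in H^1(Q)$ with $v(T)=0$;*
3. *$\displaystyle\sup_{\mathcal N}J\le\int\varphi\,d\mu^*-\Psi\Big(\int c\,d\mu^*\Big)$.*

*Remark 4.2.* Properties 1–3 are the conclusions of [7, Theorem 4.1], and (B) is the bound invoked there before formula (4.18). If $b\ge b_*>0$, then $\mathcal A=\mathcal A_{1/b_*}$. In that case we obtain more, namely a strategy that is optimal among all admissible measure-valued ones.

*Proof of Theorem 4.1.* Apply Theorem 3.4 to a maximizing sequence $(\mu_n,\varphi_n)$ in $\mathcal A_R$. Then $\|\mu^*\|\le\|\mu\|\le R$. For each Borel set $E\subset(0,T)$, the function $\mathbf 1_E(t)\,b$ belongs to $L^1(0,T;C(\overline\Omega))$, so

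$$
\int\mathbf 1_E\,b\,d\mu^*\le\int\mathbf 1_E\,b\,d\mu=\lim_n\int\mathbf 1_E\,b\,d\mu_n\le|E|.
$$

Hence $\mu^*$ satisfies (1.3), and $(\mu^*,\varphi)\in\mathcal A_R$. By (3.1) we also have

$$
\int\varphi\,d\mu^*=\lim_n\int\varphi_n\,d\mu_n,\qquad\int c\,d\mu^*\le\lim_n\int c\,d\mu_n.
$$

Since $\Psi$ is continuous and nondecreasing, $J(\mu^*,\varphi)\ge\lim_nJ(\mu_n,\varphi_n)$. So the maximum on $\mathcal A_R$ is attained.

Under (B), choose $R$ so that $\mathcal A_R$ contains a maximizing sequence for $\mathcal N$. A maximizer on $\mathcal A_R$ then has properties 1 and 3, and Lemma 2.4 gives property 2. Finally, if $b\ge b_*>0$, then (1.3) implies $\|\mu\|\le1/b_*$ on $\mathcal A$, so (B) holds. □

## 5. An example with no bound on the effort.

We show that (B) cannot be deleted. Take $N=2$, a domain as in (A.1) with $|\Omega|=1$, and

$$
g(\varphi)=\varphi(3-\varphi),\qquad\varphi_0=2,\qquad b=0,\qquad c=1,\qquad\Psi(\xi)=\xi.
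$$

These data satisfy all the hypotheses printed in [7, Theorem 4.1]. The best policy would hold the density at $2$ and lower it instantly to $1$ at time $T$, a pattern familiar from models without diffusion [5]. Such an impulse does not belong to $\mathcal X$.

**Proposition 5.1.** *For these data, put $S=T+1-\log2$. Then $\sup_{\mathcal N}J=S$, whereas $J(\mu,\varphi)<S$ for every harvesting pair.*

We use Nash's inequality and the related heat kernel bound on a smooth bounded planar domain (see [9, section 2.4]). For $z\in H^1(\Omega)$, finite signed measures $\rho$ on $\overline\Omega$, and $0<r\le2$, they read

$$
\|z\|_2^2\le C\|z\|_1\|z\|_{H^1},\qquad\|P_r\rho\|_2\le Cr^{-1/2}|\rho|(\overline\Omega). \tag{5.1}
$$

*Proof. Lower bound.* Let $y(t)$ equal $2$ on $[0,T-\delta]$ and then decrease linearly to $y(T)=1$. This is the state of the bounded positive control $m=3-y-y'/y$, and

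$$
J(m,y)=\int_0^T(y-1)(3-y)\,dt-\big[y-\log y\big]_0^T=S-\delta/3.
$$

Take compact sets $K_k\uparrow\Omega$. The controls $m\mathbf 1_{K_k}$ and their unique states form pairs in $\mathcal N$. By (2.2) and Gronwall's lemma, these states converge to $y$ in $L^1(Q)$, so the payoffs converge to $J(m,y)$. Hence $\sup_{\mathcal N}J\ge S$.

*Upper bound.* Let $(\mu,\varphi)$ be a harvesting pair and $\nu=\varphi\mu$. Fix $\varepsilon>0$, and set

$$
w=\varphi+\varepsilon,\qquad u=A_s\varphi+\varepsilon\ge w.
$$

Constants below do not depend on $s$. Since $\varphi_0$ is constant, (2.2) holds for every $r>0$ if we put $\sigma_t=0$ for $t<0$. The masses $|\sigma_t|(\overline\Omega)$ are essentially bounded, and therefore

$$
\sup_{0\le t\le T}\|u(t)-w(t)\|_1\le Cs. \tag{5.2}
$$

By Lemma 2.3(b), $u\to w$ in $L^2(0,T;H^1(\Omega))$ as $s\to0$. Combining this with (5.2) and Nash's inequality gives $\|u-w\|_{L^2(Q)}=o(s^{1/2})$.

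For fixed $s$, the function $u$ is Lipschitz on $\overline Q$, and

$$
\partial_tu(t)=\frac1s\int_s^{2s}\big(\Delta P_r\varphi(t-r)+P_r\sigma_{t-r}\big)\,dr.
$$

The spectral bound $\|\Delta P_rz\|_2\le r^{-1/2}\|\nabla z\|_2$ and (5.1) give $\|\partial_tu\|_{L^2(Q)}\le Cs^{-1/2}$. Consequently,

$$
\int_Q|u-w|\,|\partial_tu|\to0\qquad\text{as }s\to0. \tag{5.3}
$$

By approximation and weak continuity in time, (2.1) extends to all Lipschitz functions $v$ in the form

$$
\int v\,d\nu=\int_Q\big(w\,\partial_tv-\nabla w\cdot\nabla v+g(\varphi)v\big)-\Big[\int_\Omega wv\Big]_0^T. \tag{5.4}
$$

Choose $v=1/u$. Since $\varphi/u\le1$, we get

$$
\mu(\overline Q)\ge\int\frac{d\nu}{u}
=\int_Q\Big(\frac{(u-w)\,\partial_tu+\nabla w\cdot\nabla u}{u^2}+\frac{g(\varphi)}u\Big)-\Big[\int_\Omega\Big(\log u+\frac wu\Big)\Big]_0^T.
$$

Let $s\to0$, using (5.2), (5.3), and $u\ge\varepsilon$. The gradient term tends to $\int_Q|\nabla w|^2/w^2\ge0$, so

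$$
\mu(\overline Q)\ge\int_Q\frac{g(\varphi)}w-\Big[\int_\Omega\log w\Big]_0^T.
$$

Subtracting this from (5.4) with $v=1$ yields

$$
J(\mu,\varphi)\le\int_Qg(\varphi)\Big(1-\frac1w\Big)-\Big[\int_\Omega(w-\log w)\Big]_0^T.
$$

Now $w(0)=2+\varepsilon$ and $w(T)-\log w(T)\ge1$. Letting $\varepsilon\to0$, we conclude by dominated convergence that

$$
J(\mu,\varphi)\le1-\log2+\int_{\{\varphi>0\}}\big(1-(\varphi-2)^2\big)\,dx\,dt.
$$

The right side is less than $S$ unless $\varphi=2$ a.e. In that case the precise representative is identically $2$, and (2.1) gives $\mu=dx\,dt$. Then $J(\mu,\varphi)=T<S$. □

*Remark 5.2.* The example does not depend on our choice of averages. Suppose that (1.1) holds with a nonnegative Borel version $\widetilde\varphi$ whose values are, $\mu$-a.e., limits of averages over shrinking neighborhoods in space or in space-time. Let $\varphi$ be the precise representative. Each $A_s\varphi$ is a continuous majorant of $\varphi$, so $\widetilde\varphi\le\varphi$ holds $\mu$-a.e. With the convention $0/0=0$, the harvesting pair $\big((\widetilde\varphi/\varphi)\mu,\varphi\big)$ has the same catch as $(\mu,\widetilde\varphi)$ and no greater cost. Thus the payoff of $(\mu,\widetilde\varphi)$ is also less than $S$.
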